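\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\stackrel{\scriptscriptstyle\textup{def}}{=}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of support recovery for diffusion models%
\thanks{\emph{2020 Mathematics Subject Classification.} Primary: 60H10. Secondary: 65C30, 68T07.
\emph{Key words and phrases.} Diffusion models; support recovery; smoothed distance; Gaussian integration by parts.}}
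\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alieva, Iyer, Novikov and Ryzhik that a diffusion model converges to the support of the data even when the relative score error and the ratio of the geometric time steps are held fixed.
The proof applies to every compactly supported distribution, with no manifold hypothesis, and improves the exponential rate to the optimal one.
We also recover their continuous time theorem, with the same constants and under weaker assumptions.
The discrete argument consists of Jensen's inequality for a smoothed squared distance and one Gaussian integration by parts.
These replace the asymptotic expansion of the score, the analysis of the cut-locus and the semialgebraic estimates.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Main Results}

A diffusion model produces a sample by simulating an SDE whose drift is a learned approximation to the score of the noised data.
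Alieva, Iyer, Novikov and Ryzhik~\cite{AINR} recently showed that if the data lie on a smooth compact manifold, then the simulation converges to that manifold even when neither the score error nor the time step is small.
Their main theorem concerns the discrete algorithm, and rests on a long analysis of the cut-locus of the manifold.
The purpose of this paper is to prove a stronger form of that theorem in about two pages, using no geometry.

We keep the setting of~\cite{AINR}, except that the data distribution~$\rho_0$ may be \emph{any} compactly supported probability measure on~$\R^d$.
We write~$\cM$ for its support and~$L$ for the diameter of~$\cM$.
For~$t>0$, the noised density and its score are
\begin{equation}\label{e:rho}
  \rho_t(x) \defeq \frac{1}{(4\pi t)^{d/2}} \int e^{-|x-y|^2/(4t)}\,\rho_0(dy)\,,
  \qquad
  s_t(x) \defeq \nabla \log \rho_t(x)\,.
\end{equation}
Fix a final time~$T>0$ and a tolerance~$\delta\in[0,1)$.
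The learned score~$\hat s$ is any Borel vector field such that
\begin{equation}\label{e:relError}
  |\hat s_t(x)-s_t(x)| \leq \delta |s_t(x)|
  \quad\text{for all } x\in\R^d,\ t\in(0,T]\,.
\end{equation}
Given a parameter~$\gamma>1$, the denoising process solves
\begin{equation}\label{e:SDE}
  d\hat X_t = \hat u_t(\hat X_t)\,dt + \sigma\,dB_t\,,
  \qquad
  \hat u_t \defeq \gamma \hat s_{T-t}\,,
  \qquad
  \sigma \defeq \sqrt{2(\gamma-1)}\,,
\end{equation}
for~$0\leq t<T$, where~$B$ is a standard Brownian motion in~$\R^d$.

In informal terms, we prove the following.
\begin{enumerate}
\item
In continuous time, the rate of approach to~$\cM$ found in~\cite{AINR} follows from an upper bound on the mass of balls alone.
\item
In discrete time, the distance to~$\cM$ decays exponentially for every~$\rho_0$, and the worst case rate is already attained when~$\cM$ is a single point.
\end{enumerate}
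The precise statements follow.

\subsubsection{Support recovery in continuous time}

\begin{theorem}\label{t:continuous}
Suppose that for some~$m\in[0,d]$ and~$A<\infty$ we have
\begin{equation}\label{e:ballBound}
  \rho_0(B(x,r)) \leq A r^m \quad\text{for all } x\in\R^d,\ r>0\,.
\end{equation}
Let~$\gamma\geq2$, and let~\eqref{e:relError} hold with~$\delta<1-1/\gamma$.
Then every solution of~\eqref{e:SDE}, with any initial distribution, almost surely satisfies
\begin{equation}\label{e:distRate}
  \limsup_{t\to T^-} \frac{\dist(\hat X_t,\cM)}{\sqrt{(T-t)|\log(T-t)|}}
  \leq \sqrt{2\big((\gamma-1)d-m\big)}
\end{equation}
and
\begin{equation}\label{e:driftRate}
  \limsup_{t\to T^-} \Big(\frac{T-t}{|\log(T-t)|}\Big)^{1/2} |\hat u_t(\hat X_t)|
  \leq \frac{\gamma(1+\delta)}{\sqrt2}\sqrt{(\gamma-1)d-m}\,.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{t:continuous} contains~\cite[Theorem~1.1]{AINR}, where~$\cM$ is a compact $m$-dimensional~$C^2$ sub-manifold and~$\rho_0$ has a density bounded above and below.
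Indeed, such a manifold is a finite union of Lipschitz graphs over subsets of $m$-planes.
The part of each graph inside~$B(x,r)$ projects into an $m$-dimensional ball of radius~$r$, and so has volume at most a constant times~$r^m$.
The upper bound on the density then gives~\eqref{e:ballBound}.
Note also that every~$\rho_0$ satisfies~\eqref{e:ballBound} with~$m=0$.
\end{remark}

\subsubsection{Support recovery in discrete time}

Fix~$\alpha\in(0,1)$, and let~$t_n=T(1-\alpha^n)$ and~$\Delta t_n=t_{n+1}-t_n=T(1-\alpha)\alpha^n$.
The Euler--Maruyama scheme for~\eqref{e:SDE} on this grid is
\begin{equation}\label{e:EM}
  \hat X_{n+1} = \hat X_n + \hat u_{t_n}(\hat X_n)\,\Delta t_n + \sigma\sqrt{\Delta t_n}\,\xi_{n+1}\,,
\end{equation}
where~$\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors in~$\R^d$.
As in~\cite{AINR}, set
\begin{equation}\label{e:beta}
  \beta \defeq 1-\frac{\gamma}{2}(1-\alpha)\,,
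  \qquad
  \tilde\beta \defeq |\beta|+\delta(1-\beta)\,.
\end{equation}
For the usual choice~$\gamma=2$ we have~$\tilde\beta=\alpha+\delta(1-\alpha)$, which is always less than~$1$.
The following is our main result.

\begin{theorem}\label{t:discrete}
Let~$\rho_0$ be a probability measure with compact support~$\cM$.
Let~$\gamma>1$, and suppose that~\eqref{e:relError} holds and~$\tilde\beta<1$.
Start~\eqref{e:EM} from any point~$\hat X_0\in\R^d$, and choose~$\lambda\in(0,1)$ with
\begin{equation}\label{e:lambda}
  \lambda\geq\tilde\beta \quad\text{and}\quad \lambda>\sqrt\alpha\,.
\end{equation}
\begin{enumerate}
\item
For every~$n\geq0$,
\begin{equation}\label{e:L2}
  \big(\E\dist(\hat X_n,\cM)^2\big)^{1/2} \leq \big(\dist(\hat X_0,\cM)+C\big)\lambda^n\,,
\end{equation}
where
\begin{equation}\label{e:C}
  C \defeq \Big(1+\frac1\lambda\Big)L + \frac{K\sqrt{d\,T(1-\alpha)}}{\lambda-\sqrt\alpha}\,,
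  \qquad
  K \defeq \max\Big\{\sqrt{2\gamma},\frac1\sigma\Big\}\,.
\end{equation}
\item
There is an almost surely finite random variable~$D$ such that
\begin{equation}\label{e:as}
  \dist(\hat X_n,\cM)\leq D\lambda^n \quad\text{for every } n\geq0\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{t:discrete} contains~\cite[Theorem~3.1]{AINR}, and hence its special case~\cite[Theorem~1.4]{AINR}.
There~$\cM$ is a compact~$C^\infty$ sub-manifold, the density of~$\rho_0$ is bounded above and below, and~$\lambda=\max\{\alpha^b,\tilde\beta\}$.
The~$L^1$ version of~\eqref{e:L2} is proved for~$0<b<1/6$, and~\eqref{e:as} for~$0<b<1/4$, each with an extra factor of order~$n$ when~$\alpha^b=\tilde\beta$.
This~$\lambda$ satisfies~\eqref{e:lambda} for all~$0<b<1/2$.
Moreover,~$C$ is at most its value at~$\lambda=\alpha^b$, which depends only on~$\alpha$, $b$, $\gamma$, $T$, $d$ and~$L$.
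We show in Section~\ref{s:dirac} that neither condition in~\eqref{e:lambda} can be relaxed.
\end{remark}

\subsubsection{The smoothed distance and the role of the cut-locus}

Both proofs use the smoothed squared distance
\begin{equation}\label{e:F}
  F_t(x) \defeq -4t\log\int e^{-|x-y|^2/(4t)}\,\rho_0(dy)\,.
\end{equation}
For fixed~$t$ and~$x$, write
\begin{equation}\label{e:average}
  \langle f\rangle \defeq \int f(y)\exp\Big(\frac{F_t(x)-|x-y|^2}{4t}\Big)\,\rho_0(dy)\,.
\end{equation}
This is the average of~$f$ under a probability measure on~$\cM$, namely the posterior law of a data point~$y$ given its noised value~$x$.
The posterior mean and variance of~$x-y$ are
\begin{equation}\label{e:gv}
  g_t(x) \defeq \langle x-y\rangle\,,
  \qquad
  v_t(x) \defeq \langle|x-y|^2\rangle-|g_t(x)|^2\,.
\end{equation}
Since~$y$ ranges over a set of diameter~$L$, we have
\begin{equation}\label{e:crude}
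  0\leq v_t(x)\leq L^2
  \quad\text{and}\quad
  F_t(x)\leq\big(\dist(x,\cM)+L\big)^2\,.
\end{equation}
The next lemma contains everything else that the discrete proof needs to know about the score.

\begin{lemma}\label{l:F}
For each~$t>0$ the field~$g_t$ is smooth, has bounded first derivatives, and satisfies
\begin{equation}\label{e:identities}
  g_t=-2t\,s_t\,,
  \qquad
  v_t=2t\,(d-\nabla\cdot g_t)\,.
\end{equation}
Moreover, for all~$x,h\in\R^d$ and~$\alpha\in(0,1)$,
\begin{gather}
  \label{e:sandwich}
  \dist(x,\cM)^2 \leq |g_t(x)|^2+v_t(x) \leq F_t(x)\,,
  \\
  \label{e:step}
  F_{\alpha t}(x+h) \leq \alpha\big(F_t(x)-|g_t(x)|^2\big)+|g_t(x)+h|^2+(1-\alpha)v_t(x)\,.
\end{gather}
\end{lemma}

The drift in~\eqref{e:EM} points roughly along~$-g_t$.
Thus~\eqref{e:step} says that one step of the algorithm contracts~$F$, up to the injected noise and the variance~$v_t$.
It is through~$v_t$ that the geometry could cause trouble.
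Near the cut-locus, which is the set of points having more than one nearest point in~$\cM$, the posterior can split between distant parts of~$\cM$, and~$v_t$ can be of order one for arbitrarily small~$t$.

The main observation of this paper is that there is no need to find out where~$v_t$ is large.
By~\eqref{e:identities}, the function~$v_t/(2t)$ is a divergence, up to a constant.
Each iterate is Gaussian given the previous one, so a single integration by parts bounds the expected variance in terms of~$g_t$, and hence in terms of~$F_t$ itself.
This closes the recursion.

\subsection{Literature overview}

\subsubsection{General diffusion models}

Score based generative models~\cite{HJA,Song} are built on the time reversal of diffusions~\cite{Anderson}.
For data on a manifold, De Bortoli~\cite{DeBortoli} bounds the Wasserstein error of the sampler when the score is accurate.
Pidstrigach~\cite{Pidstrigach} proves that the continuous time process finds the support if the score error obeys an exponential integrability condition.
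Chandramoorthy and de Clercq~\cite{CdC} study the stability of the support under infinitesimal perturbations, and Liao~\cite{Liao} treats singular score errors for empirical measures.
The formulation used here, with a fixed relative error and a fixed geometric grid, is due to~\cite{AINR}, where a fuller survey can be found.

\subsubsection{Comparison to closely related work}

The only earlier proof of the discrete theorem that we know of is the original one.
It shows by Laplace's method that~$\langle y\rangle$ is close to the nearest point of~$\cM$ when~$x$ is not too close to the cut-locus~\cite[Lemma~2.5]{AINR}.
It then bounds the Gaussian measure of a neighborhood of the cut-locus~\cite[Lemma~1.6]{AINR}.
The second step occupies Sections~7 and~8 of that paper, and uses the Nash--Tognoli theorem, polynomial approximation, elimination theory and tube volume estimates.
We neither use nor reprove these two lemmas.

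In continuous time our contribution is smaller.
The Lyapunov function is that of~\cite[Lemma~2.1]{AINR}, written in logarithmic form.
The change is that one application of Jensen's inequality replaces the estimates of the density and the score in coordinate charts in~\cite[Sections~5 and~6]{AINR}.

The individual ingredients of our discrete proof are known.
Permenter and Yuan~\cite{PY} express the ideal denoiser through the gradient of the smoothed distance~\eqref{e:F}, and analyze deterministic sampling as inexact gradient descent.
They measure the relative error against the nearest point projection, so the closeness of the denoiser to the projection is a hypothesis of their convergence analysis.
The identities~\eqref{e:identities} are Tweedie's formula~\cite{Efron} and the variance identity of Hatsell and Nolte~\cite{HN}.
Inequality~\eqref{e:step} is an instance of the variational bound behind the EM algorithm~\cite{NH}.
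Its analogue for~$\alpha=1$ gives the classical monotonicity of Gaussian mean shift~\cite{CM,CP}.
Chen et al.~\cite[Theorem~1]{Chen} apply this monotonicity to diffusion samplers, and show that it survives a relative error of size at most one.

Closest to our treatment of the variance is the recent work of Zhao, Shi, Chen and Ni~\cite[Theorem~4]{Zhao}.
They bound the squared distance to the support by a posterior second moment, as in the first half of~\eqref{e:sandwich}, and evaluate that moment by Gaussian integration by parts~\cite{Stein} against auxiliary random probes.
This gives a test for whether a given point is off the support.
Here we integrate by parts against the sampler's own noise, and combine the result with~\eqref{e:step} to prove that the iterates converge.
Finally, the passage to an almost sure bound is the standard argument of Robbins and Siegmund~\cite{RS}.

\subsection*{Plan of this paper}

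Section~\ref{s:continuous} proves Theorem~\ref{t:continuous}.
Section~\ref{s:discrete} proves Theorem~\ref{t:discrete} and shows that its rate is optimal.
Lemma~\ref{l:F} is proved in Section~\ref{s:F}, and the two lemmas needed only in continuous time are proved in Section~\ref{s:H}.
The complete proof of Theorem~\ref{t:discrete} thus consists of Sections~\ref{s:oneStep}--\ref{s:as} and~\ref{s:F}.
Beyond elementary calculus and probability, we use only It\^o's formula and the fact that a nonnegative super-martingale is almost surely bounded.

\subsection*{Tool and computational resource disclosure}

The arguments and text of this paper were produced by an AI language model.
No numerical computation or formal verification was used.

\section{Support recovery in continuous time}\label{s:continuous}

The proof of Theorem~\ref{t:continuous} has two ingredients, both concerning the function
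\begin{equation}\label{e:H}
  H_t(x) \defeq \frac{F_t(x)}{4t} = -\log\int e^{-|x-y|^2/(4t)}\,\rho_0(dy)\,.
\end{equation}
The first limits the growth of~$H$ along trajectories.

\begin{lemma}\label{l:growth}
Under the assumptions of Theorem~\ref{t:continuous}, there is an almost surely finite random variable~$W$ such that
\[
  H_{T-t}(\hat X_t) \leq \frac{(\gamma-1)d}{2}\log\frac1{T-t}+W
  \quad\text{for all } t\in[0,T)\,.
\]
\end{lemma}

The second improves the upper bound in~\eqref{e:sandwich} by taking the exponent~$m$ into account.

\begin{lemma}\label{l:moment}
Assume~\eqref{e:ballBound}.
For each~$\eps\in(0,1)$ there is a constant~$C_\eps$ such that
\[
  (1-\eps)\,\frac{|g_t(x)|^2+v_t(x)}{4t} \leq H_t(x)-\frac m2\log\frac1t+C_\eps
  \quad\text{for all } x\in\R^d,\ t>0\,.
\]
\end{lemma}

We defer both proofs to Section~\ref{s:H}, and deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{t:continuous}]
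Put~$\tau=T-t$ and~$Q_t=|g_\tau(\hat X_t)|^2+v_\tau(\hat X_t)$.
The two lemmas give
\[
  (1-\eps)\frac{Q_t}{4\tau} \leq \frac{(\gamma-1)d-m}{2}\log\frac1\tau+W+C_\eps\,.
\]
Letting~$\tau\to0$ and then~$\eps\to0$, we find that almost surely
\[
  \limsup_{t\to T^-}\frac{Q_t}{\tau|\log\tau|} \leq 2\big((\gamma-1)d-m\big)\,.
\]
This implies both~\eqref{e:distRate} and~\eqref{e:driftRate}, since by~\eqref{e:sandwich}, \eqref{e:relError} and~\eqref{e:identities},
\[
  \dist(\hat X_t,\cM)\leq\sqrt{Q_t}
  \quad\text{and}\quad
  |\hat u_t(\hat X_t)|\leq\frac{\gamma(1+\delta)}{2\tau}\sqrt{Q_t}\,.
  \qedhere
\]
\end{proof}

\section{Convergence of the discrete algorithm}\label{s:discrete}

Let~$\cF_n$ be the $\sigma$-algebra generated by~$\xi_1,\dots,\xi_n$.
Put~$\tau_n=T-t_n=T\alpha^n$, so that~$\tau_{n+1}=\alpha\tau_n$ and~$\Delta t_n=(1-\alpha)\tau_n$.
Throughout this section we write
\[
  Z_n \defeq F_{\tau_n}(\hat X_n)\,,
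  \qquad
  G_n \defeq g_{\tau_n}(\hat X_n)\,,
  \qquad
  a_n \defeq (\E Z_n)^{1/2}\,,
  \qquad
  \eta_n \defeq K\sqrt{d\,\Delta t_n}=\eta_0\,\alpha^{n/2}\,.
\]
By~\eqref{e:sandwich}, both~$\dist(\hat X_n,\cM)^2$ and~$|G_n|^2$ are at most~$Z_n$.
It therefore suffices to bound~$Z_n$.

\subsection{One step of the algorithm}\label{s:oneStep}

\begin{lemma}\label{l:oneStep}
Let~$R_n\defeq(1-\alpha)v_{\tau_n}(\hat X_n)+\sigma^2d\,\Delta t_n$.
Under the assumptions of Theorem~\ref{t:discrete},
\begin{alignat}{2}
  \label{e:contraction}
  \E[Z_{n+1}\mid\cF_n] &\leq \lambda^2Z_n+R_n &\qquad&\text{for } n\geq0\,,
  \\
  \label{e:remainder}
  \E R_n &\leq 2\lambda a_n\eta_n+\eta_n^2 &&\text{for } n\geq1\,.
\end{alignat}
\end{lemma}

\begin{proof}
Let~$h_n=\gamma\Delta t_n\,\hat s_{\tau_n}(\hat X_n)$ be the drift increment in~\eqref{e:EM}.
By~\eqref{e:identities} and~\eqref{e:beta}, the exact score would give the increment~$\gamma\Delta t_n\,s_{\tau_n}(\hat X_n)=-(1-\beta)G_n$.
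Hence~\eqref{e:relError} implies
\[
  |G_n+h_n| \leq |\beta||G_n|+\delta(1-\beta)|G_n| = \tilde\beta|G_n|\,.
\]
Apply~\eqref{e:step} with~$t=\tau_n$, $x=\hat X_n$ and~$h=h_n+\sigma\sqrt{\Delta t_n}\,\xi_{n+1}$.
Averaging over~$\xi_{n+1}$ gives
\[
  \E[Z_{n+1}\mid\cF_n] \leq \alpha\big(Z_n-|G_n|^2\big)+\tilde\beta^2|G_n|^2+R_n\,.
\]
Since~$|G_n|^2\leq Z_n$ and~$\max\{\alpha,\tilde\beta^2\}\leq\lambda^2$, this proves~\eqref{e:contraction}.
Each~$R_n$ is bounded by~\eqref{e:crude}, so every~$a_n$ is finite.

Now let~$n\geq1$.
Then~$\hat X_n=z+\kappa\xi_n$, where~$z$ is $\cF_{n-1}$-measurable and~$\kappa=\sigma\sqrt{\Delta t_n/\alpha}$.
Condition on~$\cF_{n-1}$ and integrate by parts against the Gaussian density of~$\xi_n$, which is allowed because~$g_{\tau_n}$ has bounded first derivatives.
Together with the Cauchy--Schwarz inequality, this yields
\[
  -\E\big[(\nabla\cdot g_{\tau_n})(\hat X_n)\big]
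  = -\frac1\kappa\,\E[\xi_n\cdot G_n]
  \leq \frac{\sqrt d\,a_n}{\kappa}\,.
\]
Using the second identity in~\eqref{e:identities} and~$2+\sigma^2=2\gamma$, we obtain
\[
  \E R_n
  \leq 2\Delta t_n\Big(d+\frac{\sqrt d\,a_n}{\kappa}\Big)+\sigma^2d\,\Delta t_n
  = \frac{2\sqrt\alpha}{\sigma}\,a_n\sqrt{d\,\Delta t_n}+2\gamma d\,\Delta t_n\,.
\]
The choice of~$K$ and the inequality~$\sqrt\alpha<\lambda$ now give~\eqref{e:remainder}.
\end{proof}

\subsection{The expectation bound in Theorem~\ref{t:discrete}}

\begin{proof}[Proof of the first assertion in Theorem~\ref{t:discrete}]
For~$n\geq1$, Lemma~\ref{l:oneStep} gives~$a_{n+1}^2\leq(\lambda a_n+\eta_n)^2$, that is,
\[
  a_{n+1}\leq\lambda a_n+\eta_n\,.
\]
For the first step,~\eqref{e:crude} gives~$R_0\leq L^2+\eta_0^2$, and so~$a_1\leq\lambda a_0+\eta_0+L$ by~\eqref{e:contraction}.
Dividing the inequality for~$a_{k+1}$ by~$\lambda^{k+1}$ and summing over~$k<n$, we get
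\begin{equation}\label{e:anBound}
  \frac{a_n}{\lambda^n}
  \leq a_0+\frac L\lambda+\sum_{k\geq0}\frac{\eta_0\,\alpha^{k/2}}{\lambda^{k+1}}
  = a_0+\frac L\lambda+\frac{\eta_0}{\lambda-\sqrt\alpha}\,.
\end{equation}
Since~$a_0\leq\dist(\hat X_0,\cM)+L$ by~\eqref{e:crude}, this proves~\eqref{e:L2}.
\end{proof}

\subsection{The almost sure bound in Theorem~\ref{t:discrete}}\label{s:as}

\begin{proof}[Proof of the second assertion in Theorem~\ref{t:discrete}]
By~\eqref{e:remainder} and~\eqref{e:anBound} we have $\lambda^{-2n}\,\E R_n=O\big((\sqrt\alpha/\lambda)^n\big)$, which is summable.
Hence
\[
  S_n \defeq \frac{Z_n}{\lambda^{2n}}+\E\Big[\sum_{k\geq n}\frac{R_k}{\lambda^{2k+2}}\Bigm|\cF_n\Big]
\]
is nonnegative and integrable, and~\eqref{e:contraction} says that it is a super-martingale.
Thus~$D\defeq\sup_n\sqrt{S_n}$ is almost surely finite, and~$\dist(\hat X_n,\cM)^2\leq Z_n\leq D^2\lambda^{2n}$ for all~$n$.
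\end{proof}

\subsection{The point mass example}\label{s:dirac}

The point mass, which is used in~\cite{AINR} to test the continuous time rate, also shows that the range~\eqref{e:lambda} is the best possible.

\begin{proposition}
Let~$\cM=\{0\}$.
There is a field~$\hat s$ satisfying~\eqref{e:relError} such that, for every~$\hat X_0$ and every~$\lambda>0$ violating~\eqref{e:lambda}, we have~$\sup_n\lambda^{-n}|\hat X_n|=\infty$ almost surely.
\end{proposition}

\begin{proof}
Here~$s_t(x)=-x/(2t)$.
Take~$\hat s=(1-\delta)s$ if~$\beta\geq0$, and~$\hat s=(1+\delta)s$ if~$\beta<0$.
Then~\eqref{e:EM} reads
\[
  \hat X_{n+1}-q\hat X_n=\sigma\sqrt{\Delta t_n}\,\xi_{n+1}
\]
for a real number~$q$ with~$|q|=\tilde\beta$.
If~$\lambda\leq\sqrt\alpha$, then a bound on~$\lambda^{-n}|\hat X_n|$ would make the sequence~$\xi_n$ bounded, an event of probability zero.
If~$\sqrt\alpha<\lambda<\tilde\beta$, then
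\[
  q^{-n}\hat X_n=\hat X_0+\sigma\sum_{k<n}q^{-k-1}\sqrt{\Delta t_k}\,\xi_{k+1}
\]
converges almost surely to a non-degenerate Gaussian vector.
The limit is almost surely nonzero, so~$\lambda^{-n}|\hat X_n|\to\infty$.
\end{proof}

\section{The smoothed distance: the proof of Lemma~\ref{l:F}}\label{s:F}

The proof consists of two differentiations and two uses of Jensen's inequality~$e^{\langle f\rangle}\leq\langle e^f\rangle$.

\begin{proof}[Proof of Lemma~\ref{l:F}]
Since~$\cM$ is compact, we may differentiate under the integral sign.
From~\eqref{e:F} we get~$\nabla F_t=2g_t$, and~\eqref{e:rho} then gives~$s_t=-\nabla F_t/(4t)=-g_t/(2t)$.
The exponent in~\eqref{e:average} has $x$-gradient~$(g_t-(x-y))/(2t)$, so
\[
  Dg_t=I-\frac1{2t}\Big(\big\langle(x-y)\otimes(x-y)\big\rangle-g_t\otimes g_t\Big)\,.
\]
The matrix in parentheses is a covariance matrix with trace~$v_t\leq L^2$.
Hence~$Dg_t$ is bounded, and taking the trace completes the proof of~\eqref{e:identities}.

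The middle term of~\eqref{e:sandwich} equals~$\langle|x-y|^2\rangle$.
It is at least~$\dist(x,\cM)^2$ because~$y\in\cM$.
It is at most~$F_t(x)$ because
\[
  \exp\Big\langle\frac{|x-y|^2-F_t(x)}{4t}\Big\rangle
  \leq\Big\langle\exp\frac{|x-y|^2-F_t(x)}{4t}\Big\rangle
  =\int\rho_0(dy)=1\,.
\]

Finally, with the average still taken at~$(t,x)$, definitions~\eqref{e:F} and~\eqref{e:average} give
\[
  \exp\Big(-\frac{F_{\alpha t}(x+h)}{4\alpha t}\Big)
  =\Big\langle\exp\Big(-\frac{|x+h-y|^2}{4\alpha t}+\frac{|x-y|^2-F_t(x)}{4t}\Big)\Big\rangle\,.
\]
By Jensen's inequality,
\begin{align*}
  F_{\alpha t}(x+h)
  &\leq\langle|x+h-y|^2\rangle+\alpha\big(F_t(x)-\langle|x-y|^2\rangle\big)
  \\
  &=|g_t(x)+h|^2+v_t(x)+\alpha\big(F_t(x)-|g_t(x)|^2-v_t(x)\big)\,,
\end{align*}
which is~\eqref{e:step}.
\end{proof}

\section{The Lyapunov function in continuous time: the proofs of Lemmas~\ref{l:growth} and~\ref{l:moment}}\label{s:H}

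\subsection{Growth along trajectories}

The following computation is the logarithmic form of the one in~\cite[Section~4]{AINR}.
The Li--Yau inequality used there appears here as~$v_t\geq0$.

\begin{proof}[Proof of Lemma~\ref{l:growth}]
Differentiating~\eqref{e:H} and using~\eqref{e:identities}, we find
\[
  -\partial_\tau H_\tau=\frac{\langle|x-y|^2\rangle}{4\tau^2}=|s_\tau|^2+\frac{v_\tau}{4\tau^2}\,,
  \qquad
  \nabla H_\tau=-s_\tau\,,
  \qquad
  \Delta H_\tau=\frac d{2\tau}-\frac{v_\tau}{4\tau^2}\,.
\]
Put~$\tau=T-t$ and evaluate all fields at~$\hat X_t$.
By It\^o's formula,
\[
  d\big(H_{\tau}(\hat X_t)\big)
  =\Big(\frac{(\gamma-1)d}{2\tau}+|s_\tau|^2-\gamma\,s_\tau\cdot\hat s_\tau-(\gamma-2)\frac{v_\tau}{4\tau^2}\Big)\,dt+dN_t\,,
\]
where~$N_0=0$ and~$dN_t=-\sigma s_\tau\cdot dB_t$.
The process~$N$ is a continuous local martingale on~$[0,T)$, with quadratic variation~$d[N]_t=\sigma^2|s_\tau|^2\,dt$.
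The term containing~$v_\tau$ is nonpositive, as~$\gamma\geq2$.
By~\eqref{e:relError},
\[
  |s_\tau|^2-\gamma\,s_\tau\cdot\hat s_\tau\leq-\frac{\theta\sigma^2}{2}|s_\tau|^2\,,
  \quad\text{where}\quad
  \theta\defeq\frac{\gamma(1-\delta)-1}{\gamma-1}>0\,.
\]
Integrating in time gives
\[
  H_{T-t}(\hat X_t)\leq H_T(\hat X_0)+\frac{(\gamma-1)d}{2}\log\frac T{T-t}+N_t-\frac\theta2[N]_t\,.
\]
The process~$\exp(\theta N_t-\theta^2[N]_t/2)$ is a nonnegative continuous local martingale starting at~$1$.
It is therefore a super-martingale, and is almost surely bounded on~$[0,T)$.
So~$N_t-\theta[N]_t/2$ is almost surely bounded above, and the lemma follows.
\end{proof}

\subsection{The posterior second moment}

\begin{proof}[Proof of Lemma~\ref{l:moment}]
By Jensen's inequality and~\eqref{e:average},
\[
  \exp\Big((1-\eps)\frac{\langle|x-y|^2\rangle}{4t}\Big)
  \leq\big\langle e^{(1-\eps)|x-y|^2/(4t)}\big\rangle
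  =e^{H_t(x)}\int e^{-\eps|x-y|^2/(4t)}\,\rho_0(dy)\,.
\]
By Fubini's theorem and~\eqref{e:ballBound}, the last integral equals
\[
  \int_0^\infty e^{-r}\,\rho_0\big(B(x,\sqrt{4tr/\eps}\,)\big)\,dr
  \leq A\,\Gamma\Big(1+\frac m2\Big)\Big(\frac{4t}{\eps}\Big)^{m/2}\,.
\]
Taking logarithms finishes the proof.
\end{proof}

\end{document}
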